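# Testing for Heterogeneous Functional Relationship without Knowing the Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian process tests of whether two groups share a regression function are usually calibrated as if the kernel were known. We show that the kernel need not be known, nor restricted to a parametric family or a smoothness class. For covariates of dimension $d\ge2$, we construct a test, and a confidence interval for the size of a given form of heterogeneity, that are valid in finite samples for every design and simultaneously for every isotropic kernel. This protection is asymptotically free in two settings. First, when the groups overlap, the interval agrees to first order with that of an oracle who knows the kernel, for every universal isotropic kernel and without any smoothness of the group assignment mechanism. Second, the same holds when the groups are separated by a boundary, for a class of kernels containing all Matérn kernels. For unspecified smooth heterogeneity, another test with the same validity guarantee attains the minimax rate up to a logarithmic factor, however rough the shared function is. Finally, if isotropy is weakened to stationarity, no valid test has nontrivial power against the usual Gaussian process alternative.

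## 1. Introduction

When the responses of two groups differ at nearby covariate values, there are two explanations. The groups may follow different regression functions, or they may share one rough function. A test of functional heterogeneity has to separate these, and it normally does so by assuming how rough the shared function can be.

Li, Jiang and Liu (2021) expressed this assumption through a kernel. Their partial permutation test holds the leading kernel principal components of the response fixed and permutes the others. For general kernels it is exact when the covariates are identical across groups. For unbalanced covariates, they proved asymptotic validity under a Gaussian process regression (GPR) model with a known kernel and a signal variance that shrinks with the sample size. Their finite-sample correction involves unknown parameters. In their implementation the kernel is estimated, a step that the theory does not cover. They also observed that heterogeneity pushes the estimate toward rough kernels, which reduces power.

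Spatial statistics faces the same difficulty. Stein (1988) and Putter and Young (2001) gave asymptotic conditions under which a misspecified or estimated kernel is harmless for prediction. Gilbert et al. (2024) and Bolin and Wallin (2024) studied the consistency of generalized least squares on a fixed domain. These results do not give finite-sample tests, and estimating hyperparameters generally destroys exact calibration (De Boi and Van Soom, 2026). The closest guarantee that we know is that of Müller and Watson (2022). It gives finite-sample Gaussian size control over restricted classes of covariance mixtures, after the user bounds the strength of the correlation.

The difficulty is greatest when the groups do not overlap, as in a geographic regression discontinuity design (Rischard et al., 2018). The attainable precision then depends on the unknown smoothness. Intervals that are valid for every fixed function in a smoothness class cannot adapt to smoother subclasses (Low, 1997; Armstrong and Kolesár, 2018).

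We keep the GPR null model and allow its kernel to be any isotropic kernel, with any variance. The model then has an infinite-dimensional nuisance parameter, no mixing condition and no bound on roughness, and we observe one realization on a bounded domain. We show that finite-sample inference is nevertheless possible. Under conditions that cover both overlapping and non-overlapping groups, it is asymptotically as efficient as inference with a known kernel, including the leading constant.

Several ingredients have precedents. Müller and Watson (2022) control size over a mixture class by checking its components. Moving a contrast to learn its null distribution is the idea behind placebo tests (Ganong and Jäger, 2018) and random shift tests (Mrkvička et al., 2021). We spend part of the error probability on a nuisance parameter, as in Berger and Boos (1994). We combine estimators by exponential weighting (Leung and Barron, 2006), and use the stability of the weights in the spirit of Zrnic and Jordan (2023). The main new step is to show that, on an irregular design, small rigid motions of a nearly optimal contrast supply many effectively independent replicates of its variance, at all frequencies at once.

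Section 2 sets out the model. Section 3 gives the test and its validity, and Section 4 compares it with the oracle. Section 5 treats unspecified alternatives, and Section 6 discusses limitations. All proofs are in the Supplementary Material.

## 2. Notations, Hypotheses, and Kernels

### 2.1. Notations and Problem Formulation

Unit $i$ has response $Y_i$, covariate $X_i\in\mathbb R^d$ and group indicator $Z_i\in\{1,2\}$. Put $D_i=1(Z_i=2)$, and call $\{(X_i,Z_i)\}_{i\le n}$ the design. Given the design, we assume
$$
Y_i=\beta_0+f(X_i)+\Delta(X_i)D_i+\varepsilon_i,\qquad f\sim \mathrm{GP}(0,K),\qquad \varepsilon_i\overset{\text{i.i.d.}}{\sim}\mathcal N(0,\sigma^2), \tag{1}
$$
with $f$ independent of the noises. The null hypothesis is $H_0:\Delta=0$. The quantities $\beta_0$, $K$ and $\sigma$ are unknown.

Until Section 5 we take $\Delta=\beta g$ for a given function $g$. For example, $g=1$ gives a constant group effect. With $z_i=g(X_i)D_i$, the model reads
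$$
Y=\beta_0\mathbf 1+\beta z+\eta,\qquad \eta\sim\mathcal N(0,\Sigma).
$$
We assume that group 1 is nonempty, $z\ne0$ and $\Sigma\ne0$.

Let $c_\alpha$ be the upper $\alpha/2$ standard Gaussian quantile. When $\sigma>0$, an oracle who knows $(\beta_0,K,\sigma)$ reports
$$
\hat\beta^*\pm c_\alpha\mathcal I_n^{-1/2},\qquad \mathcal I_n=z^\top\Sigma^{-1}z,\qquad \hat\beta^*=\mathcal I_n^{-1}z^\top\Sigma^{-1}(Y-\beta_0\mathbf 1). \tag{2}
$$
The corresponding test is uniformly most powerful unbiased.

### 2.2. Isotropic Kernels

A kernel is *isotropic* if it is continuous, positive semidefinite on $\mathbb R^d$, and a function of $\|x-x'\|$. Let $U$ be uniform on the unit sphere and put $\Omega(t)=\mathbb E\cos(tU_1)$. By Schoenberg (1938), the isotropic kernels are exactly the mixtures of $\Omega(\omega\|x-x'\|)$ over frequencies $\omega\ge0$.

Let $\Omega_\omega$ be the matrix with entries $\Omega(\omega\|X_i-X_j\|)$, and let $\Omega_\infty=I$. Then
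$$
\Sigma=\int_{[0,\infty]}\Omega_\omega\,F(\mathrm d\omega) \tag{3}
$$
for a finite measure $F$ with $F\{\infty\}=\sigma^2$. Noise with unknown isotropic correlation is included, because it can be absorbed into $K$.

We write $v=\beta_0^2+F[0,\infty]$, and let $\hat v$ be the average of $Y_i^2$ over group 1. It is unbiased for $v$, but in general it is not consistent.

### 2.3. Stationarity Is Not Enough

The GPR alternative of Li, Jiang and Liu (2021) adds an independent process to each group. When the added processes have the same law, a stationary null can imitate this alternative.

**Proposition 1.** *Let $d\ge1$, and suppose the first coordinates of $X_1,\dots,X_n$ are linearly independent over the rationals. Suppose a test has level $\alpha$ under $H_0$ for all continuous stationary kernels, all $\beta_0$ and all $\sigma>0$. Then its power is at most $\alpha$ under*
$$
Y_i=\beta_0+f(X_i)+\bar f_{Z_i}(X_i)+\varepsilon_i ,
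$$
*where $f\sim\mathrm{GP}(0,K)$ and $\bar f_1,\bar f_2\sim\mathrm{GP}(0,K')$ are independent, $K$ and $K'$ are any continuous stationary kernels, and $\sigma>0$.*

The condition holds almost surely when the covariates have a joint density. A constant $K'$ is allowed, so even very large random group effects cannot be detected. Harmonic components cause related failures in time series (Preinerstorfer and Pötscher, 2016).

For $d=1$, isotropy is the same as stationarity. We therefore assume $d\ge2$ from now on.

## 3. Kernel-free Test under the Null Hypothesis

### 3.1. Variance Certificates

Fix $\alpha\in(0,1)$ and a positive integer $M$, and put
$$
L=\lceil\log n\rceil+3,\quad \gamma=\frac{\alpha}{L},\quad \Lambda=\frac{81}{\gamma^4},\quad \lambda=L\log\frac{2M}{\gamma},\quad \epsilon=\frac{\gamma^2L}{32\lambda^2}.
$$
A *certificate* consists of a vector $a$, a positive semidefinite matrix $Q$ and a number $\kappa>0$. They must satisfy
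$$
a^\top z=1,\qquad a^\top\mathbf 1=0,\qquad Qz=Q\mathbf 1=0,
$$
and, for every $\omega\in[0,\infty]$,
$$
a^\top\Omega_\omega a\le \operatorname{tr}(Q\Omega_\omega)+\kappa, \tag{4}
$$
$$
\|Q^{1/2}\Omega_\omega Q^{1/2}\|_{\mathrm F}\le\epsilon\{\operatorname{tr}(Q\Omega_\omega)+\kappa\}. \tag{5}
$$
Here $\|\cdot\|_{\mathrm F}$ is the Frobenius norm.

The contrast $a^\top Y$ is unbiased for $\beta$. By (4), its variance is at most the mean of $Y^\top QY+\kappa v$, whatever the kernel. By (5), that variance estimate has small relative error, again whatever the kernel.

The conditions involve only the design, and they define a convex set. This set is nonempty, since one may take $Q=0$ and $\kappa$ large.

### 3.2. Finite-Sample Validity

**Algorithm 1.** Let $(a_k,Q_k,\kappa_k)$, $1\le k\le M$, be certificates chosen from the design alone.

1. For $u>0$, put $\hat V_k(u)=Y^\top Q_kY+\kappa_ku$. Let $\hat\pi_k(u)$ be weights proportional to $\hat V_k(u)^{-\lambda}$ that sum to one.
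2. Put $\hat\beta(u)=\sum_k\hat\pi_k(u)a_k^\top Y$ and $\widehat{\mathrm{se}}(u)=\sum_k\hat\pi_k(u)\hat V_k(u)^{1/2}$.
3. Let $u_1$ be the smallest integer power of $\Lambda$ that is at least $\Lambda\hat v$, and let $u_2=\Lambda u_1$.
4. Let $\mathcal C_n$ be the convex hull of the two intervals
$$
\hat\beta(u_j)\pm(1+\gamma)(c_{\alpha-3\gamma}+\gamma)\,\widehat{\mathrm{se}}(u_j),\qquad j=1,2.
$$
Reject $H_0$ if $0\notin\mathcal C_n$.

**Theorem 1.** *For every $n$, every design, every isotropic kernel and all $\beta_0,\beta,\sigma$,*
$$
\Pr(\beta\in\mathcal C_n\mid\text{design})\ge1-\alpha .
$$

### 3.3. Choice of the Certificates

Define the *profile* of a certificate by
$$
\Pi(\omega)=\operatorname{tr}(Q\Omega_\omega)+\Lambda^5\kappa .
$$
For each criterion below, we select a certificate whose value is within a factor $1+1/L$ of the infimum.

1. The first criterion is $\sup_\omega\Pi(\omega)/w_0(\omega)$, where $w_0=1/L$ on $[0,L]$ and $w_0=1$ on $(L,\infty]$.
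2. The other criteria are $\int\Pi\,\mathrm dF'$, where $F'$ runs over a finite list of measures. Each has an atom $e^{t_0}$ at infinity, density $e^{t_j}\omega^{d-1}$ on $\{j-1\le L\log(1+\omega)<j\}$ for $1\le j\le L^3$, and no other mass. Each $t_j$ ranges over $L^{-1}\mathbb Z\cap[-L^3,L^3]$.

The infima are positive because $\Pi(\infty)\ge\|a\|^2\ge\|z\|^{-2}$. There are $M=1+(2L^4+1)^{L^3+1}$ criteria, so $\Lambda$ and $1/\epsilon$ are bounded by powers of $\log n$.

Henceforth $\mathcal C_n$ uses this list. Its only inputs are the data, $g$ and $\alpha$.

## 4. Kernel-free Test under Alternative Hypotheses

We now let the pairs $(X_i,Z_i)$ be i.i.d. The covariate has a continuous, strictly positive density $p$ on $\mathcal X=[0,1]^d$, and we write $q(x)=\Pr(Z_i=2\mid X_i=x)$. The function $g$ is bounded and measurable on $\mathcal X$. The quantities $\beta_0$, $K$ and $\sigma>0$ are fixed as $n\to\infty$.

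We call $\mathcal C_n$ *oracle equivalent* if its endpoints are
$$
\hat\beta^*\pm c_\alpha\mathcal I_n^{-1/2}+o_{\Pr}(\mathcal I_n^{-1/2}). \tag{6}
$$
The joint law of $\mathcal C_n-\beta$ and $\hat\beta^*-\beta$ does not depend on $\beta$. Hence (6) implies that the powers of our test and of the oracle test differ by $o(1)$, uniformly in $\beta$.

### 4.1. Special Case: Overlapping Covariate Distributions

A kernel is universal if its reproducing kernel Hilbert space $\mathcal H_K$ is dense in the continuous functions on $\mathcal X$ (Micchelli et al., 2006). Gaussian, rational quadratic and Matérn kernels are examples.

**Theorem 2.** *Suppose $\mathbb E[g(X)^2q(X)\{1-q(X)\}]>0$ and $K$ is a universal isotropic kernel. Then $\mathcal C_n$ is oracle equivalent, and*
$$
\mathcal I_n/n\overset{\Pr}{\longrightarrow}\sigma^{-2}\,\mathbb E[g(X)^2q(X)\{1-q(X)\}].
$$

The function $q$ need only be measurable, and no condition links the smoothness of $f$ to the dimension.

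### 4.2. Special Case: Non-overlapping Covariate Distributions

Let $Z_i=2$ exactly when $X_i\in A$. Here $A\subset\mathbb R^d$ is a bounded open set with Lipschitz boundary, which may extend beyond $\mathcal X$. We assume that $\partial A\cap\partial\mathcal X$ has surface measure zero. We also assume that $g$ is Lipschitz on $\mathbb R^d$ and is nonzero at some point of $\partial A\cap(0,1)^d$.

We say that $K$ has *order* $m>d/2$ if
$$
K(x,x')=(2\pi)^{-d}\int S(\|\theta\|)e^{\mathrm i\theta^\top(x-x')}\mathrm d\theta
$$
for a continuously differentiable $S$ such that
$$
S(\omega)\asymp(1+\omega)^{-2m},\qquad |S'(\omega)|\le CS(\omega)/(1+\omega). \tag{7}
$$
A Matérn kernel with smoothness $\nu>0$ and any range has order $\nu+d/2$.

**Theorem 3.** *In this setting, if $K$ has order $m$ for some $m>d/2$, then $\mathcal C_n$ is oracle equivalent. Its length is of exact order $n^{-1/2+1/(4m)}$ in probability.*

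One interval is therefore valid for all isotropic kernels and adapts to every order, with neither a logarithmic nor a constant loss. This does not contradict Low (1997), because coverage in the GPR model averages over $f$. The roughness of $f$ away from the boundary is then informative about its roughness at the boundary.

**Corollary 1.** *In the same setting, suppose only that $K$ has a spectral density $S(\omega)\le C(1+\omega)^{-2m}$ for some $m>d/2$. Then $\mathcal C_n$ has length $O_{\Pr}(n^{-1/2+1/(4m)})$. For a Gaussian kernel, the length is $O_{\Pr}(n^{-1/2+t})$ for every $t>0$.*

## 5. Extension to Unspecified Heterogeneity

We return to a general $\Delta$ in (1), and write $y_\Delta=(\Delta(X_i)D_i)_{i\le n}$. Call a symmetric matrix $W$ *admissible* if $W\mathbf 1=0$ and
$$
|\operatorname{tr}(W\Omega_\omega)|\le1,\qquad \operatorname{tr}(W\Omega_\omega W\Omega_{\omega'})\le1\qquad\text{for all }\omega,\omega'\in[0,\infty].
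$$
Let $\mathcal F_s$ be a Hölder ball of smoothness $s$ on $\mathcal X$. For a sequence $\delta_n\to0$, put $\mathcal F_{s,n}=\{\Delta\in\mathcal F_s:\|\Delta\|_2\ge\delta_n\}$.

Choose an admissible $W$ that maximizes $\inf_{\Delta\in\mathcal F_{s,n}}y_\Delta^\top Wy_\Delta$. A maximizer exists because the admissible set is compact and the objective is upper semicontinuous. Reject $H_0$ when
$$
|Y^\top WY|>27\alpha^{-5/2}\hat v. \tag{8}
$$

**Theorem 4.** *(i) The test (8) has level $\alpha$ for every design, every isotropic kernel and all $\beta_0,\sigma$.*

*(ii) Let the design be sampled as in Section 4, with $q$ bounded away from 0 and 1. Suppose $s>d/4$ and*
$$
\delta_n\big/(\log n/n)^{2s/(4s+d)}\to\infty .
$$
*Then the power tends to one, uniformly over $\Delta\in\mathcal F_{s,n}$ and over all isotropic $K$, $\beta_0$ and $\sigma$ with $v$ bounded.*

Even when $f$ is known, the minimax rate is $n^{-2s/(4s+d)}$ (Guerre and Lavergne, 2002). Li, Jiang and Liu (2021) derived the corresponding rate for exactly balanced covariates and a shared function as smooth as $\Delta$. Under the GPR model, Theorem 4 removes both requirements at a logarithmic cost.

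## 6. Discussion

In two or more dimensions, isotropy is enough to separate heterogeneity from roughness, and stationarity is not. In the settings of Theorems 2 and 3, knowing the kernel has no first-order value.

The results have limits. Validity is an average over a Gaussian $f$ that is independent of the design. It is not a guarantee for each fixed function, and some restriction on the shared function is unavoidable (see Shah and Peters, 2020). Unlike the partial permutation test, our tests use particular statistics. Oracle equivalence is proved for each fixed kernel, not uniformly over kernels.

The construction shows what is attainable and is not tuned for practice. Its constants are conservative, and the list in Section 3.3 has quasi-polynomial size. Theorem 1 also applies to short lists, but we have not studied their numerical performance.

# Supplementary Material

Appendix A1 contains the finite-sample arguments. Appendix A2 constructs certificates from rigid motions. Appendix A3 proves Theorems 2 and 3 and Corollary 1, and Appendix A4 proves Theorem 4.

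The constant $C$ and the positive exponent $c'$ may change from line to line. They never depend on $n$ or $\omega$. We use the bounds $|\Omega|\le1$, $|\Omega'|\le1$ and $|\Omega(t)|\le Ct^{-1/2}$. The last is the standard Bessel function bound and requires $d\ge2$.

## A1. Finite-Sample Properties

In this appendix all probabilities are conditional on the design.

**Proof of Proposition 1.** By Kronecker's theorem, there are real numbers $t_k$ with $e^{\mathrm it_kX_{i1}}\to(-1)^{Z_i}$ for every $i$. The kernels
$$
K(x,x')+K'(x,x')\,\frac{1+\cos\{t_k(x_1-x_1')\}}2
$$
are continuous, stationary and positive semidefinite. Their values at $(X_i,X_j)$ converge to $K(X_i,X_j)+K'(X_i,X_j)1(Z_i=Z_j)$. Since $\sigma>0$, the corresponding null laws of $Y$ converge in total variation to its law under the alternative. The bound $\alpha$ passes to the limit. ∎

The proof of Theorem 1 uses two lemmas.

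**Lemma A1.** *For $t\ge1$, $\Pr(\hat v>tv)\le1/t$ and $\Pr(\hat v<v/t)\le(e/t)^{1/2}$.*

*Proof.* The first bound is Markov's inequality. For the second, write $\hat v/v=\sum_j\xi_j^2$ with independent $\xi_j\sim\mathcal N(b_j,l_j)$ and $\sum_j(b_j^2+l_j)=1$. Since $e^{-y}\le(1+y)^{-1}$ for $y\ge0$,
$$
\mathbb Ee^{-t\xi_j^2/2}=(1+tl_j)^{-1/2}\exp\Big\{-\frac{tb_j^2}{2(1+tl_j)}\Big\}\le\{1+t(l_j+b_j^2)\}^{-1/2}.
$$
The product over $j$ is at most $(1+t)^{-1/2}$. Now apply Markov's inequality to $e^{-t\hat v/(2v)}$. ∎

For a nonrandom $u\ge v$, define
$$
V_k=\operatorname{tr}(Q_k\Sigma)+\kappa_ku,\qquad \pi_k=\frac{V_k^{-\lambda}}{\sum_jV_j^{-\lambda}},\qquad \bar a=\sum_k\pi_ka_k,\qquad \mathrm{se}=\sum_k\pi_kV_k^{1/2}.
$$

**Lemma A2.** *We have*
$$
(\bar a^\top\Sigma\bar a)^{1/2}\le\mathrm{se}\le e^{1/(2L)}\min_kV_k^{1/2}.
$$
*Moreover, with probability at least $1-2\gamma$,*
$$
|\hat\beta(u)-\beta-\bar a^\top\eta|\le\gamma\,\mathrm{se},\qquad (1+\gamma)^{-1}\le\widehat{\mathrm{se}}(u)/\mathrm{se}\le1+\gamma .
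$$

*Proof.* Integrate (4) and (5) against $F$, and use the triangle inequality for the Frobenius norm. This gives
$$
a_k^\top\Sigma a_k\le V_k,\qquad \|Q_k^{1/2}\Sigma Q_k^{1/2}\|_{\mathrm F}\le\epsilon V_k .
$$
The first inequality of the lemma follows from Minkowski's inequality. By Jensen's inequality,
$$
\mathrm{se}^{2\lambda}\le\sum_k\pi_kV_k^\lambda=\frac{M}{\sum_jV_j^{-\lambda}}\le M\min_kV_k^\lambda ,
$$
which gives the second.

Lemma 1 of Laurent and Massart (2000) implies that, for $t\ge1$,
$$
\Pr\big\{|\eta^\top Q\eta-\operatorname{tr}(Q\Sigma)|>4t\|Q^{1/2}\Sigma Q^{1/2}\|_{\mathrm F}\big\}\le2e^{-t}.
$$
Take $t=\lambda/L$, and note that $Y^\top Q_kY=\eta^\top Q_k\eta$. With probability at least $1-\gamma$, we get $|\hat V_k(u)/V_k-1|\le\gamma^2/(8\lambda)$ for all $k$.

On this event $|\log(\hat V_k/V_k)|\le\gamma^2/(6\lambda)$, so $|\log(\hat\pi_k/\pi_k)|\le\gamma^2/3$. This proves the claim about $\widehat{\mathrm{se}}(u)$. It also gives
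$$
|\hat\beta(u)-\beta-\bar a^\top\eta|=\Big|\sum_k(\hat\pi_k-\pi_k)a_k^\top\eta\Big|\le\gamma^2\sum_k\pi_k|a_k^\top\eta| .
$$
The last sum has expectation at most $\mathrm{se}$. It therefore exceeds $\mathrm{se}/\gamma$ with probability at most $\gamma$. ∎

**Proof of Theorem 1.** Let $u^*$ be the smallest integer power of $\Lambda$ that is at least $\Lambda^{3/2}v$. By Lemma A1, $\Lambda^{-1/2}\le\hat v/v\le\Lambda^{1/2}$ with probability at least $1-3\Lambda^{-1/4}=1-\gamma$. On that event,
$$
u^*\in\{u_1,u_2\}\subset\{u^*/\Lambda,\ u^*,\ \Lambda u^*\}\subset[v,\Lambda^4v]. \tag{A1}
$$
Apply Lemma A2 at the nonrandom value $u^*$. The Gaussian variable $\bar a^\top\eta$ satisfies $|\bar a^\top\eta|\le c_{\alpha-3\gamma}\,\mathrm{se}$ with probability at least $1-\alpha+3\gamma$. The exceptional probabilities add up to at most $\alpha$. Outside the exceptional events, the interval computed at $u^*$ contains $\beta$ and is contained in $\mathcal C_n$. ∎

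## A2. Certificates from Rigid Motions

We work under the sampling assumptions of Section 4, with $\Pr(Z_i=1)>0$.

For finite signed measures $\nu,\psi$ and finite $\omega$, put $\hat\nu(\theta)=\int e^{\mathrm i\theta^\top x}\nu(\mathrm dx)$ and
$$
[\nu,\psi]_\omega=\iint\Omega(\omega\|x-x'\|)\,\nu(\mathrm dx)\psi(\mathrm dx')=\mathbb E\,\hat\nu(\omega U)\overline{\hat\psi(\omega U)} .
$$
Let $[\nu]_\omega$ be the associated seminorm. It is invariant under rigid motions.

We identify a function with the measure having that density. We identify a vector $a$ with the measure $\sum_ia_i\delta_{X_i}$, so that $[a]_\omega^2=a^\top\Omega_\omega a$. Let $\mathcal E$ be the event that all distances between covariates are at least $n^{-3}$. Then $\Pr(\mathcal E)\to1$.

The first lemma shows that a random motion decorrelates any contrast at high frequencies.

**Lemma A3.** *Let $Tx=Rx+\xi$, where $R$ is Haar distributed on the orthogonal group and $\xi\sim\mathcal N(0,I_d)$ is independent of $R$. Write $T\nu$ for the image of $\nu$. Then*
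$$
\mathbb E[T\nu,\psi]_\omega^2\le C\omega^{1-d}[\nu]_\omega^2[\psi]_\omega^2 .
$$

*Proof.* Put $h(u)=\hat\nu(\omega R^\top u)\overline{\hat\psi(\omega u)}$, and let $\mathrm du$ be the uniform law on the sphere. Averaging over $\xi$ gives
$$
\iint h(u)\overline{h(u')}e^{-\omega^2\|u-u'\|^2/2}\,\mathrm du\,\mathrm du'\le C\omega^{1-d}\int|h(u)|^2\mathrm du .
$$
Here we used $2|h(u)h(u')|\le|h(u)|^2+|h(u')|^2$ and integrated the Gaussian factor over the sphere. Finally, $\mathbb E|\hat\nu(\omega R^\top u)|^2=[\nu]_\omega^2$ for each $u$. ∎

The second lemma transfers a population contrast to the design. Fix $0<c\le1/(2d)$ and a compact set $\mathcal X_1\subset(0,1)^d$. Consider i.i.d. triples $(X_i,Z_i,r_i)$ whose marks $r_i$ vanish for $X_i\notin\mathcal X_1$ and satisfy
$$
|r_i|\le Cn^{-c},\qquad \tau^2:=n\mathbb Er_1^2\le C .
$$
Their *mean density* is $\mu(x)=np(x)\mathbb E(r_1\mid X_1=x)$.

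Put $n_2=\lceil n^{1-c/8}\rceil$ and $n_1=n-n_2$, and define $b$ by $nb^d=n^{c/2}$. Let $\phi$ be a smooth radial probability density supported in the unit ball, and let $\phi_b=b^{-d}\phi(\cdot/b)$. Define
$$
N=\frac n{n_1}\sum_{i\le n_1}r_i\delta_{X_i}-\mu,\qquad N_1=\phi_b*\phi_b*N,
$$
and define the vector $a=a(r)$ by
$$
a_i=\frac{n}{n_1}r_i\quad(i\le n_1),\qquad a_i=-\frac{N_1(X_i)}{n_2\,p(X_i)}\quad(i>n_1).
$$
The last $n_2$ units cancel the low-frequency part of the sampling error $N$. The map $r\mapsto a(r)$ is linear.

Regarding $\hat\phi$ as a function of the radius, put $w(\omega)=1-\hat\phi(b\omega)^2$. Then $0\le w(\omega)\le\min(1,2b\omega)$.

**Lemma A4.** *For large $n$, uniformly over such marks,*
$$
\mathbb E\bigg[1_{\mathcal E}\sup_{0\le\omega<\infty}\bigg(\frac{[a]_\omega^2-[\mu]_\omega^2-w(\omega)^2\tau^2}{1+[\mu]_\omega^2}\bigg)^2\bigg]\le n^{-c'}. \tag{A2}
$$
*Moreover, $a^\top z=n\mathbb E(r_1z_1)+O_{\Pr}(1)$.*

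*Proof.* We use the following form of Talagrand's inequality (Talagrand, 1996; Klein and Rio, 2005). Let $\xi_i$ be independent centered vectors in a separable Hilbert space, with $\|\xi_i\|\le B$. Put $\Xi=\|\sum_i\xi_i\|$ and $\varsigma^2=\sup_{\|\psi\|\le1}\sum_i\mathbb E\langle\xi_i,\psi\rangle^2$. Then, for $t\ge1$,
$$
\Pr\Big[|\Xi-\mathbb E\Xi|>C\big\{\sqrt{(\varsigma^2+B\,\mathbb E\Xi)t}+Bt\big\}\Big]\le Ce^{-t}. \tag{A3}
$$
We take $t=\log^2n$, and call an event *overwhelming* if it fails with probability at most $Ce^{-\log^2n}$.

Write $a=\mu+(N-N_1)+N_2$, where $N_2=N_1+\sum_{i>n_1}a_i\delta_{X_i}$. Fix $\omega$ and abbreviate $w=w(\omega)$. Since $\phi$ is radial,
$$
[\mu+N-N_1]_\omega^2=[\mu]_\omega^2+2w[\mu,N]_\omega+w^2[N]_\omega^2. \tag{A4}
$$

*Step 1: the sampling error.* In the Hilbert space defined by $[\cdot,\cdot]_\omega$, the vector $wN$ is a sum of independent centered terms of norm at most $Cn^{-c}$. Bounding an operator norm by a Hilbert–Schmidt norm gives
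$$
\varsigma^4\le Cw^4n^2\,\mathbb E\{r_1^2r_2^2\,\Omega(\omega\|X_1-X_2\|)^2\}.
$$
Split this expectation at the distance $l$ defined by $nl^d=n^c$. Distances below $l$ contribute at most $Cn^{-2c}nl^d=Cn^{-c}$. Larger distances contribute at most
$$
Cw^4/(\omega l)\le Cb/l=Cn^{-c/(2d)}.
$$
Thus $\varsigma\le n^{-c'}$ for all $\omega$.

Next,
$$
\mathbb E[N]_\omega^2=(n/n_1)\tau^2-[\mu]_\omega^2/n_1\le C .
$$
By (A3), $w[N]_\omega$ has variance at most $n^{-c'}$, and it is overwhelmingly within $n^{-c'}$ of its mean. Bernstein's inequality applies to $w[\mu,N]_\omega$, whose variance is at most $\varsigma^2[\mu]_\omega^2$. Together these give, overwhelmingly,
$$
\big|w^2[N]_\omega^2-w^2\tau^2\big|\le n^{-c'}(1+[\mu]_\omega^2),\qquad |w[\mu,N]_\omega|\le n^{-c'}[\mu]_\omega .
$$

*Step 2: the correction.* In $L_2(\mathbb R^d)$, the sum $\phi_b*N$ has second moment at most $Cb^{-d}$. Its terms have norm at most $Cn^{-c}b^{-d/2}$. By (A3) and Young's inequality, overwhelmingly
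$$
\|N_1\|_2\le Cb^{-d/2}\log n,\qquad \|N_1\|_\infty\le Cb^{-d}\log n .
$$
For large $n$, $N_1$ is supported in $\mathcal X$. Given the first $n_1$ units, $N_2$ is therefore a sum of $n_2$ independent centered terms. In the seminorm $[\cdot]_\omega$, its second moment is at most $C\|N_1\|_2^2/n_2$, and its terms are bounded by $C\|N_1\|_\infty/n_2$.

Since $b^{-d}/n_2\le n^{-3c/8}$, (A3) gives $[N_2]_\omega\le n^{-c'}$ overwhelmingly. Combined with (A4) and Step 1, this shows that the ratio in (A2) is overwhelmingly at most $n^{-c'}$ in absolute value, for each fixed $\omega$.

*Step 3: uniformity in $\omega$.* Deterministically, $\sum_i|a_i|\le Cn^2$ and $\|\mu\|_\infty\le Cn$. The functions $[a]_\omega^2$, $[\mu]_\omega^2$ and $w(\omega)^2$ are thus Lipschitz with constant $Cn^4$. A union bound over a grid of spacing $n^{-5}$ covers $\omega\le n^{20}$.

For $\omega\ge n^{20}$, on $\mathcal E$, the decay of $\Omega$ and $\hat\phi$ places these three functions within $O(1/n)$ of $\sum_ia_i^2$, $0$ and $1$, respectively. So the bound at $n^{20}$ extends to all larger $\omega$. The ratio is always $O(n^4)$, so the exceptional event contributes negligibly to the expectation. This proves (A2).

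*Step 4: the value of $a^\top z$.* The sum $\sum_{i\le n_1}a_iz_i$ has mean $n\mathbb E(r_1z_1)$ and bounded variance. Given the first $n_1$ units, the remaining sum has mean
$$
-\int\{\phi_b*\phi_b*(gq1_{\mathcal X})\}\,\mathrm dN .
$$
The integrand is bounded and nonrandom, so this has bounded second moment. The conditional variance is at most $C\|N_1\|_2^2/n_2=o_{\Pr}(1)$. ∎

We can now construct certificates. For a bounded function $\mu$ with compact support, set $[\mu]_\infty=0$. This is the limit of $[\mu]_\omega$ as $\omega\to\infty$.

**Proposition A1.** *Let $\rho_n(x,j)$, $j\in\{1,2\}$, be nonrandom functions that vanish for $x$ outside a fixed compact set $\mathcal X_0\subset(0,1)^d$. For the marks $r_i=\rho_n(X_i,Z_i)$, define $\mu$ and $\tau$ as above, and put $G=n\mathbb E(r_1z_1)$. Suppose that $\tau=O(1)$, that $G\to\infty$, and that for some $c>0$ and all large $n$,*
$$
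\|\rho_n\|_\infty\le n^{-c},\qquad \sup_{\omega\le n^c}[\mu]_\omega\le n^{-c}. \tag{A5}
$$
*Then, with probability tending to one, there is a certificate whose profile satisfies*
$$
G^2\Pi(\omega)\le\{1+o(1)\}\big\{[\mu]_\omega^2+\tau^21(\omega>n^{c'})\big\}+n^{-c'}
$$
*for all $\omega\in[0,\infty]$. The $o(1)$ term does not depend on $\omega$.*

*Proof.* We may decrease $c$ so that $c\le1/(2d)$. Only existence is claimed, so the construction may use unknown quantities. It suffices to treat finite $\omega$, since $\Omega_\omega\to I$ on $\mathcal E$. Put
$$
a_0=a(r),\qquad B(\omega)=[\mu]_\omega^2+w(\omega)^2\tau^2 .
$$

*Step 1: moved contrasts.* Let $T$ have the law in Lemma A3, conditioned on $\|R-I\|\le1/L$ and $\|\xi\|\le1/L$. This event has probability at least $L^{-C}$. Lemma A3 and (A5) therefore give, for every $\psi$ and $\omega$,
$$
\big(\mathbb E[T\mu,\psi]_\omega^2\big)^{1/2}\le\big\{n^{-c}1(\omega\le n^c)+n^{-c'}[\mu]_\omega\big\}[\psi]_\omega. \tag{A6}
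$$
For large $n$, all the sets $T\mathcal X_0$ lie in a fixed compact set $\mathcal X_1\subset(0,1)^d$.

Given $T$ and the design, draw independent artificial labels $Z_i^T\in\{1,2\}$ with $\Pr(Z_i^T=2)=q(T^{-1}X_i)$. Put
$$
r_i^T=\rho_n(T^{-1}X_i,Z_i^T)\,\frac{p(T^{-1}X_i)}{p(X_i)},
$$
with $r_i^T=0$ when $T^{-1}X_i\notin\mathcal X_0$. Given $T$, these marks satisfy the conditions of Lemma A4, and their mean density is $T\mu$. Since $p$ is uniformly continuous and positive, $n\mathbb E(r_1^T)^2=\{1+o(1)\}\tau^2$ uniformly in $T$.

Let $a_T=a(r^T)$ and $Q_0=\mathbb E_*(a_Ta_T^\top)$, where $\mathbb E_*$ averages over $T$ and the artificial labels. If $a_{T'}$ is a copy of $a_T$ that is independent given the design, then
$$
\operatorname{tr}(Q_0\Omega_\omega)=\mathbb E_*[a_T]_\omega^2,\qquad \|Q_0^{1/2}\Omega_\omega Q_0^{1/2}\|_{\mathrm F}^2=\mathbb E_*[a_T,a_{T'}]_\omega^2 .
$$

*Step 2: near orthogonality.* Apply Lemma A4 to the marks $r^T+r^{T'}$ and $r^T-r^{T'}$. Polarization gives
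$$
[a_T,a_{T'}]_\omega=[T\mu,T'\mu]_\omega+\frac{w(\omega)^2}{n}\int\frac{(T\mu)(T'\mu)}{p}\,\mathrm dx+(1+[\mu]_\omega^2)R_\omega ,
$$
where $\mathbb E(1_{\mathcal E}\sup_\omega R_\omega^2)\le n^{-c'}$. By (A6), the first term has root mean square at most $n^{-c'}\{1+B(\omega)\}$.

For the second term, fix $T'$ and put $\psi=(T'\mu)/p$. Then $\|\psi\|_2\le C\|\mu\|_2\le C\sqrt n$. Plancherel's formula in polar coordinates reads
$$
\int(T\mu)\psi\,\mathrm dx=C_d\int_0^\infty[T\mu,\psi]_\omega\,\omega^{d-1}\mathrm d\omega .
$$
By Minkowski's inequality, (A6) and the Cauchy–Schwarz inequality, its root mean square over $T$ is at most
$$
C\|\psi\|_2\big(n^{cd/2}+n^{-c'}\|\mu\|_2\big)\le Cn^{1-c'} .
$$

Now apply Lemma A4 to $r$ and $r^T$ as well. Move the supremum over $\omega$ inside $\mathbb E_*$, and use Markov's inequality over the design. With probability tending to one, for all $\omega$,
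$$
\begin{aligned}
[a_0]_\omega^2&\le B(\omega)+n^{-c'}\{1+B(\omega)\},\\
|\operatorname{tr}(Q_0\Omega_\omega)-B(\omega)|&\le o(1)B(\omega)+n^{-c'},\\
\|Q_0^{1/2}\Omega_\omega Q_0^{1/2}\|_{\mathrm F}&\le n^{-c'}\{1+B(\omega)\}.
\end{aligned}\tag{A7}
$$

*Step 3: the linear constraints.* Since $B(0)\le n^{-2c}$, we have $|\mathbf 1^\top a_0|=[a_0]_0\le n^{-c'}$. Subtract $\mathbf 1^\top a_0$ from one coordinate of $a_0$ in group 1, and call the result $a_1$. Then $a_1^\top\mathbf 1=0$, $[a_1-a_0]_\omega\le n^{-c'}$, and
$$
a_1^\top z=a_0^\top z=G+O_{\Pr}(1).
$$

Let $P$ be the orthogonal projection onto the complement of the span of $Q_0^{1/2}\mathbf 1$ and $Q_0^{1/2}z$. Put $Q_1=Q_0^{1/2}PQ_0^{1/2}$, so that $Q_1\mathbf 1=Q_1z=0$. Replacing $Q_0$ by $Q_1$ does not increase the Frobenius norm in (A7). Because $I-P$ has rank at most two, it lowers the trace by at most twice that norm. Hence (A7) holds for $(a_1,Q_1)$ with some exponent $c_1>0$ in place of $c'$.

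Let $t_n\to0$ slowly enough, and set
$$
a=\frac{a_1}{a_1^\top z},\qquad Q=\frac{(1+t_n)Q_1}{(a_1^\top z)^2},\qquad \kappa=\frac{n^{-c_1/2}}{(a_1^\top z)^2}.
$$
The first two lines of (A7) give (4). The last two give (5), because $1/\epsilon$ is at most a power of $\log n$. The bound on the profile follows from the second line, from $w(\omega)\le\min(1,2b\omega)$, and from $\Lambda=O(\log^4n)$. ∎

## A3. Comparison with the Oracle

Let $\Pi_k$ be the profiles of the certificates chosen in Section 3.3, and put
$$
V_n^*=\min_k\int\Pi_k\,\mathrm dF .
$$
Every $a$ with $a^\top z=1$ satisfies $a^\top\Sigma a\ge1/\mathcal I_n$. Hence (4) implies $\mathcal I_nV_n^*\ge1$.

**Lemma A5.** *The length of $\mathcal C_n$ is $O_{\Pr}(\sqrt{V_n^*})$. If $\mathcal I_nV_n^*\le1+o_{\Pr}(1)$, then $\mathcal C_n$ is oracle equivalent.*

*Proof.* By (A1), it suffices to study the intervals at three nonrandom values $u\in[v,\Lambda^4v]$. For large $n$ we have $u\le\Lambda^5F[0,\infty]$, and so $V_k\le\int\Pi_k\,\mathrm dF$. Lemma A2 gives
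$$
1/\mathcal I_n\le\bar a^\top\Sigma\bar a\le\mathrm{se}^2\le e^{1/L}V_n^* .
$$
Since $\gamma\to0$, the same lemma shows that the interval at $u$ has endpoints
$$
\beta+\bar a^\top\eta\pm c_\alpha\,\mathrm{se}+o_{\Pr}(\mathrm{se}).
$$
This proves the first claim.

For the second, put $a^*=\Sigma^{-1}z/\mathcal I_n$, so that $\hat\beta^*=\beta+a^{*\top}\eta$. Since $\bar a^\top z=1$,
$$
(\bar a-a^*)^\top\Sigma(\bar a-a^*)=\bar a^\top\Sigma\bar a-1/\mathcal I_n=o_{\Pr}(1/\mathcal I_n).
$$
Also $\mathcal I_n\,\mathrm{se}^2\to1$ in probability, and (6) follows. ∎

We will also use the kernel ridge regression identity
$$
y^\top\Sigma^{-1}y=\min_{h\in\mathcal H_K}\Big[\|h\|_K^2+\sigma^{-2}\sum_i\{y_i-h(X_i)\}^2\Big]. \tag{A8}
$$

**Proof of Theorem 2.** Put $\mathcal V=\mathbb E\{g^2q(1-q)\}$. For a compact set $\mathcal X_0\subset(0,1)^d$, put $\mathcal V_0=\mathbb E\{1_{\mathcal X_0}g^2q(1-q)\}$. Choose $\mathcal X_0$ so that $\mathcal V_0>0$, and let
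$$
\rho_n(x,j)=n^{-1/2}1_{\mathcal X_0}(x)\,g(x)\{1(j=2)-q(x)\}.
$$
Then $\mu=0$, $\tau^2=\mathcal V_0$ and $G=\sqrt n\,\mathcal V_0$. With probability tending to one, Proposition A1 gives a certificate with
$$
\sup_\omega\Pi(\omega)/w_0(\omega)\le\{1+o(1)\}/(n\mathcal V_0).
$$
The first certificate of Section 3.3 then satisfies the same bound. By dominated convergence, $\int w_0\,\mathrm dF\to\sigma^2$. Since $\mathcal V_0$ can be taken arbitrarily close to $\mathcal V$,
$$
V_n^*\le\{1+o_{\Pr}(1)\}\,\sigma^2/(n\mathcal V).
$$

For each fixed $h\in\mathcal H_K$, (A8) and the law of large numbers give
$$
\sigma^2\mathcal I_n/n\le\mathcal V+\mathbb E(gq-h)^2+o_{\Pr}(1).
$$
By universality, the middle term can be made arbitrarily small. Thus $\mathcal I_n\le\{1+o_{\Pr}(1)\}n\mathcal V/\sigma^2$. Lemma A5 and the inequality $\mathcal I_nV_n^*\ge1$ complete the proof. ∎

**Proof of Theorem 3.** Put $\zeta=g1_A$, so that $z_i=\zeta(X_i)$, and put $\ell=n^{-1/(2m)}$. Extend $p$ to $\mathbb R^d$ by setting it equal to 1 outside $\mathcal X$. The norm $\|h\|_K^2=(2\pi)^{-d}\int|\hat h|^2/S$ is equivalent to the Sobolev norm of $H^m(\mathbb R^d)$. For $\psi\in L_2(\mathbb R^d)$, define the population version of (A8),
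$$
J(\psi)=\min_h\Big\{\|h\|_K^2+\frac n{\sigma^2}\int_{\mathbb R^d}(\psi-h)^2p\Big\}.
$$
Since $p\asymp1$, minimizing separately at each frequency gives
$$
J(\psi)\asymp\int|\hat\psi(\theta)|^2\min\{n,(1+\|\theta\|)^{2m}\}\,\mathrm d\theta .
$$
Let $\nabla_y\psi=\psi(\cdot+y)-\psi$ and $k=\lceil m\rceil$. Note that $m>1$. Comparing Fourier multipliers, we obtain for every $y_0$ with $\|y_0\|=\ell$,
$$
C^{-1}n\|\nabla_{y_0}^k\psi\|_2^2\le J(\psi)\le C\|\psi\|_2^2+Cn\sup_{\|y\|\le\ell}\|\nabla_y\psi\|_2^2. \tag{A9}
$$

*Step 1: the edge of the cube carries little information.* Fix a small $\iota>0$. Choose smooth functions $\chi,\chi'$ with values in $[0,1]$ such that $\chi+\chi'=1$ on $\mathcal X$. Take $\chi$ with compact support in $(0,1)^d$, and $\chi'$ supported within distance $\iota$ of $\partial\mathcal X$. Write $J=J(\chi\zeta)$.

For small $\iota$, there is a fixed ball centered on $\partial A$ in which $\chi=1$, $|g|$ is bounded below, and $A$ is the region under a Lipschitz graph. Let $y_0$ point upward. At points $x$ in the layer of height $\ell$ below the graph, we have $|\nabla_{y_0}^k(\chi\zeta)(x)|=|g(x)|$. Hence $J\ge n\ell/C$ for large $n$, with $C$ independent of $\iota$.

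For $\|y\|\le\ell$, the function $\nabla_y(\chi'\zeta)$ is $O(\ell)$ outside the $\ell$-neighborhood of $\partial A$. It is bounded independently of $\iota$, and it vanishes outside the $\ell$-neighborhood of the support of $\chi'$. Since $\partial A$ is Lipschitz, (A9) gives
$$
\limsup_{n\to\infty}\frac{J(\chi'\zeta)}{n\ell}\le C\,\mathrm{area}(\partial A\cap\operatorname{supp}\chi'),
$$
again with $C$ independent of $\iota$. The same argument gives $J=O(n\ell)$. Therefore
$$
J\asymp n\ell,\qquad \lim_{\iota\to0}\limsup_{n\to\infty}J(\chi'\zeta)/J=0. \tag{A10}
$$

*Step 2: the population contrast.* Constants may now depend on $\chi$. Let $h$ attain $J$, and put $r=\chi\zeta-h$ and $\nu=n\sigma^{-2}rp$. The first-order condition is $\hat h=S\hat\nu$. With $\|\nu\|_S^2=(2\pi)^{-d}\int S|\hat\nu|^2$, it gives
$$
\|\nu\|_S^2=\|h\|_K^2=\int h\nu,\qquad J=\int(h+r)\nu=\int\chi\zeta\,\nu .
$$
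Since $J\le Cn$, both $\|r\|_2$ and $\|h\|_2$ are bounded. Interpolating with $\|h\|_{H^m}\le C\sqrt J$ yields
$$
\|h\|_{H^t}\le CJ^{t/(2m)},\qquad 0\le t\le m. \tag{A11}
$$
Take $\rho_n(x,j)=\chi(x)r(x)/(\sigma^2\sqrt J)$. Then
$$
\mu=\chi\nu/\sqrt J,\qquad G=\sqrt J,\qquad \sigma^2\tau^2\le1-\|h\|_K^2/J .
$$

We check (A5). Sobolev embedding and (A11), with any $t\in(d/2,m)$, give $\|r\|_\infty\le n^{-c'}\sqrt J$. Because $\hat\chi$ decays rapidly,
$$
|\widehat{\chi\nu}(\theta)|\le C\int|\hat\chi(\theta-\theta')|(1+\|\theta'\|)^{2m}|\hat h(\theta')|\,\mathrm d\theta'\le C(1+\|\theta\|)^{2m}.
$$
As $J$ grows polynomially, (A5) holds for a small enough $c$.

*Step 3: the cutoff does not increase the variance to first order.* By (7) and the mean value theorem,
$$
\big|S(\|\theta\|)^{1/2}-S(\|\theta'\|)^{1/2}\big|\le C(1+\|\theta-\theta'\|)^{m+2}(1+\|\theta'\|)^{-m-1}.
$$
By Young's inequality, the functions $S^{1/2}\widehat{\chi\nu}$ and $(2\pi)^{-d}\hat\chi*(S^{1/2}\hat\nu)$ thus differ in $L_2$ by at most
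$$
C\big\|(1+\|\theta\|)^{-m-1}\hat\nu\big\|_2\le C\|h\|_{H^{m-1}}=o(\sqrt J).
$$
The second function has norm at most $\|S^{1/2}\hat\nu\|_2$, because $0\le\chi\le1$. Hence $\|\chi\nu\|_S\le\|h\|_K+o(\sqrt J)$, and
$$
\int[\mu]_\omega^2\,F(\mathrm d\omega)+\sigma^2\tau^2=\|\mu\|_S^2+\sigma^2\tau^2\le1+o(1).
$$
Also $F(n^{c'},\infty]\to\sigma^2$. With probability tending to one, Proposition A1 therefore gives a certificate with
$$
\int\Pi\,\mathrm dF\le\{1+o(1)\}/J. \tag{A12}
$$

*Step 4: the list contains an equally good certificate.* On $[0,\infty)$, the measure $F$ has density proportional to $S(\omega)\omega^{d-1}$. By (7), $\log S$ is Lipschitz in $\log(1+\omega)$. So for large $n$, some $F'$ in Section 3.3 satisfies $\mathrm dF'/\mathrm dF=1+O(1/L)$ on $\{\log(1+\omega)<L^2\}\cup\{\infty\}$.

The remaining mass of $F$ is $O(e^{-(2m-d)L^2})=o(1/n)$. Every profile satisfies $\Pi(\omega)\le n\Pi(\infty)$, because $\Omega_\omega\preceq nI$. Therefore
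$$
\int\Pi\,\mathrm dF'=\{1+o(1)\}\int\Pi\,\mathrm dF
$$
uniformly over certificates. Together with (A12), this gives $V_n^*\le\{1+o_{\Pr}(1)\}/J$.

*Step 5: the oracle does no better.* For a function $\psi$, let $\mathcal I(\psi)$ be the left side of (A8) at $y_i=\psi(X_i)$. By the triangle inequality,
$$
\mathcal I_n^{1/2}\le\mathcal I(\chi\zeta)^{1/2}+\mathcal I(\chi'\zeta)^{1/2}.
$$
By (A8), $\mathcal I(\chi\zeta)\le\|h\|_K^2+\sigma^{-2}\sum_ir(X_i)^2$. This bound has mean at most $J$ and variance at most $C\|r\|_\infty^2J=o(J^2)$. In the same way, $\mathbb E\,\mathcal I(\chi'\zeta)\le J(\chi'\zeta)$.

The product $\mathcal I_nV_n^*$ does not depend on $\iota$. Markov's inequality and (A10), with $\iota\to0$, thus give $\mathcal I_nV_n^*\le1+o_{\Pr}(1)$. Lemma A5 proves oracle equivalence.

Finally, the bounds above give $\mathcal I_n=O_{\Pr}(n\ell)$ and $1/\mathcal I_n\le V_n^*=O_{\Pr}\{1/(n\ell)\}$. This is the stated order of the length. ∎

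**Proof of Corollary 1.** The measure $F$ is dominated by the measure $\tilde F$ of a Matérn kernel of order $m$, with a large enough variance and the same $\sigma$. The profiles $\Pi_k$ are nonnegative and do not depend on the true kernel. By the preceding proof,
$$
V_n^*\le\min_k\int\Pi_k\,\mathrm d\tilde F=O_{\Pr}(n^{-1+1/(2m)}).
$$
Now apply the first part of Lemma A5. A Gaussian kernel satisfies the hypothesis for every $m$. ∎

## A4. Unspecified Heterogeneity

**Proof of Theorem 4.** *Step 1: validity.* By (3), every admissible $W$ satisfies
$$
\mathbb E\{(\eta^\top W\eta)^2\mid\text{design}\}=\{\operatorname{tr}(W\Sigma)\}^2+2\operatorname{tr}(W\Sigma W\Sigma)\le3v^2. \tag{A13}
$$
Under $H_0$ we have $Y^\top WY=\eta^\top W\eta$. Hence $|Y^\top WY|>v\sqrt{6/\alpha}$ has probability at most $\alpha/2$. By Lemma A1, so does $\hat v<\alpha^2v/(4e)$. Since $4e\sqrt6<27$, part (i) follows.

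*Step 2: an admissible matrix.* Put $\varrho_n=(\log n/n)^{2s/(4s+d)}$. Consider the piecewise polynomials of degree at most $\lfloor s\rfloor$ on a regular cubical partition of $\mathcal X$. Choose the partition so that this space has dimension $k\asymp\varrho_n^{-d/s}$. Since $s>d/4$, we have $k\le n^{1-c'}$.

Let $\varphi(x)\in\mathbb R^k$ list a basis that is orthonormal for the weight $q(1-q)p$. The weight is bounded above and below, so $\|\varphi(x)\|^2\le Ck$. Write $\varphi_i=\varphi(X_i)$ and $\xi_i=D_i-q(X_i)$, and define
$$
W^0_{ij}=\xi_i\xi_j\,\varphi_i^\top\varphi_j\,1(i\ne j),\qquad \Gamma^2=\sum_{i\ne j}(\varphi_i^\top\varphi_j)^2 .
$$
Then $\mathbb E\Gamma^2\le Cn^2k$ and $\sum_{i,j}|W^0_{ij}|\le n\Gamma$.

For a symmetric matrix $W$, put $\Psi_W(\theta,\theta')=\sum_{i,j}W_{ij}e^{\mathrm i\theta^\top X_i+\mathrm i\theta'^\top X_j}$. With $U'$ an independent copy of $U$,
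$$
\operatorname{tr}(W\Omega_\omega)=\mathbb E_U\Psi_W(\omega U,-\omega U),\qquad \operatorname{tr}(W\Omega_\omega W\Omega_{\omega'})=\mathbb E_{U,U'}|\Psi_W(\omega U,\omega'U')|^2. \tag{A14}
$$
Given the covariates, the $\xi_i$ are independent, centered and bounded. The Hanson–Wright inequality (Rudelson and Vershynin, 2013), applied to real and imaginary parts, gives for $t\ge1$
$$
\Pr\{|\Psi_{W^0}(\theta,\theta')|>Ct\Gamma\mid X_1,\dots,X_n\}\le Ce^{-t}.
$$
The function $\Psi_{W^0}$ is Lipschitz with constant $Cn\Gamma$. A union bound over a grid of spacing $n^{-2}$ shows that, with probability tending to one,
$$
|\Psi_{W^0}(\theta,\theta')|\le C\Gamma\log n\qquad\text{whenever }\|\theta\|,\|\theta'\|\le n^{20}.
$$

Pick a unit $j$ in group 1. Define the matrix $R$ by $Ry=y-y_j\mathbf 1$, and put $W^1=R^\top W^0R$. Then $W^1\mathbf 1=0$ and $Ry_\Delta=y_\Delta$. The value $\Psi_{W^1}(\theta,\theta')$ is a combination, with coefficients of modulus one, of the values of $\Psi_{W^0}$ at $(\theta,\theta')$, $(\theta,0)$, $(0,\theta')$ and $(0,0)$. It therefore obeys the same bound with a larger $C$.

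By (A14), this controls both traces for frequencies up to $n^{20}$. For larger $\omega$, including infinity, the entries of $\Omega_\omega-\Omega_{n^{20}}$ are $O(n^{-8})$ on $\mathcal E$, while $\sum_{i,j}|W^1_{ij}|\le4n\Gamma$. Hence $W^1/(C\Gamma\log n)$ is admissible with probability tending to one.

*Step 3: the signal.* Put $u_i=\xi_iD_i\in[0,1]$, so that $\mathbb E(u_i\mid X_i)=q(X_i)\{1-q(X_i)\}$. The matrix $n^{-1}\sum_iu_i\varphi_i\varphi_i^\top$ has mean $I$. Its terms are positive semidefinite with norm at most $Ck/n$. By the matrix Chernoff inequality (Tropp, 2012), its eigenvalues lie in $[1/2,2]$ with probability at least $1-2ke^{-n/(Ck)}$, which tends to one. We work on this event.

Every $\Delta\in\mathcal F_{s,n}$ can be written as $\varphi^\top b+r$ with $\|r\|_\infty\le C\varrho_n=o(\delta_n)$, and then $\|b\|\asymp\|\Delta\|_2$. Uniformly over such $\Delta$, for large $n$,
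$$
\Big\|\frac1n\sum_iu_i\Delta(X_i)\varphi_i\Big\|\ge\frac{\|b\|}2-\sqrt2\,\|r\|_\infty\ge\frac{\|\Delta\|_2}C,\qquad \frac1n\sum_iu_i\Delta(X_i)^2\le C\|\Delta\|_2^2 .
$$
Consequently,
$$
y_\Delta^\top W^1y_\Delta=\Big\|\sum_iu_i\Delta(X_i)\varphi_i\Big\|^2-\sum_iu_i^2\Delta(X_i)^2\|\varphi_i\|^2\ge\Big(\frac{n^2}C-Ckn\Big)\|\Delta\|_2^2 .
$$
Let $t_n$ be the optimal value of the program in Section 5. We have shown that $t_n\ge n^2\delta_n^2/(C\Gamma\log n)$ with probability tending to one. Since $\Gamma=O_{\Pr}(n\sqrt k)$ and $\sqrt k\log n\asymp n\varrho_n^2$, it follows that $t_n\to\infty$ in probability.

*Step 4: power.* For the selected $W$,
$$
Y^\top WY=\big(y_\Delta^\top Wy_\Delta+2y_\Delta^\top W\eta\big)+\eta^\top W\eta .
$$
Given the design, the term in parentheses is Gaussian with mean at least $t_n$. At distance $t$ from its mean, a Gaussian density is at most $1/(2t)$, whatever its variance. When $t_n>1$, the term therefore lies in $[-\sqrt{t_n},\sqrt{t_n}]$ with probability at most $1/(\sqrt{t_n}-1)$.

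By (A13) and Markov's inequality, $|\eta^\top W\eta|+27\alpha^{-5/2}\hat v$ exceeds $\sqrt{t_n}$ with conditional probability at most $Cv/\sqrt{t_n}$. Outside these two events the test rejects. Both bounds are uniform over the stated parameters, which proves part (ii). ∎
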